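# DIVERGENCE OF TWO-STEP INERTIAL ALGORITHMS WITH LINE SEARCH STEPS ON SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Xu proved weak convergence of a two-step inertial algorithm with an Armijo-like search for split feasibility and fixed point problems, under a restriction on the inertia. We show that such a restriction remains necessary for the problem $Ax\in Q$ alone, where only a smooth convex function is minimized. We consider monotone parameter sequences whose relaxations tend to some $\beta>0$. If the inertial parameters tend to $1$, then for all search constants there is a consistent problem in $\ell^2$ on which the residual grows geometrically. When the search tolerance satisfies $\mu\le1/4$ and $\beta\ge\mu/(1-2\mu)$, we find the exact inertial threshold for this class of problems among conditions independent of the backtracking factor. For the inertial CQ algorithm with restarted sufficient-decrease backtracking, the threshold on the same class is $1/3$ for every backtracking factor.

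*2020 Mathematics Subject Classification.* 47J25, 65K05, 90C25.

*Key words and phrases.* Split feasibility problem, inertia, line search, divergence, sharp threshold.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C,Q\subset H$ are nonempty, closed and convex, and $A:H\to H$ is bounded and linear. The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [4] is the projected gradient method for

$$f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,$$

whose gradient is Lipschitz with constant $L=\|A\|^2$. Two modifications are often combined. Armijo-like searches [15, 17] avoid computing $L$, and inertial steps [2] are meant to speed up the iteration.

Building on the general inertial Mann algorithm [8], Wu, Li and Xu [18] studied

$$\begin{cases}
u_n=x_n+a_n(x_n-x_{n-1}),\qquad w_n=x_n+b_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_n\nabla f(w_n)),\qquad z_n=P_C(w_n-\lambda_n\nabla f(y_n)),\\
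x_{n+1}=(1-\beta_n)u_n+\beta_nT_nz_n.
\end{cases}\tag{1.1}$$

Here $T_n$ is a relaxation of a strict pseudocontraction $T$. Given $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,\frac13)$, the step $\lambda_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ whose trial points satisfy

$$\lambda_n\max\{\|\nabla f(z_n)-\nabla f(y_n)\|,\|\nabla f(y_n)-\nabla f(w_n)\|\}\le\mu(\|z_n-y_n\|+\|y_n-w_n\|).\tag{1.2}$$

Their Theorem 3.2 gives weak convergence under conditions that keep $a_n$ and $b_n$ away from $1$.

For general $T$ such conditions are expected. Cortild and Peypouquet [6] found numerically that plane rotations nearly attain their bounds for the inertial Mann iteration. Gradient steps behave much better: with a small fixed step, the inertia may tend to $1$, and Nesterov's choice gives $f(x_n)=O(1/n^2)$; see [3] and Example 4.2. One would therefore hope to remove the restriction in [18] at least when $T=I$.

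We prove that the search (1.2) prevents this, even when $T=I$ and $C=H$. Let the parameters be monotone sequences in $[0,1]$ with $b_n\le a_n$ and limits $a,b,\beta$, where $\beta>0$. Put

$$\theta=(1-\beta)a+\beta b,\qquad \nu=\frac{\mu}{1-\mu},\qquad \Delta(t)=t\big(1+\theta-2b(1-\theta)\big)-2(1-\theta)^2.\tag{1.3}$$

Our results for this class of problems are as follows.

* If $1-\theta\le\beta\nu(1-\nu)$, in particular if $a_n,b_n\to1$, then for all $\gamma$ and $l$ the iterates are unbounded on some consistent problem in $\ell^2$ (Theorem 3.5 and Corollary 3.7).
* Let $\mu\le\frac14$ and $\beta\ge\mu/(1-2\mu)$. If $\Delta(\beta\nu(1-\nu))<0$, the iterates converge weakly on every consistent problem. If it is positive, they diverge on some consistent problem for every $l$ close enough to $1$ (Corollary 3.7).
* For the inertial CQ algorithm with sufficient-decrease backtracking restarted from $\gamma$, the threshold for the inertia is $1/3$, for all $\gamma$ and $l$ (Theorem 3.8).

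The closest counterexamples that we know concern the heavy-ball method with a fixed step [9, 10, 12]. Ours also apply to Nesterov-type extrapolation, where a small fixed step is safe. Known acceleration proofs with backtracking keep the steps nonincreasing [3] or adapt the inertia to them [16]. Our examples show that some such precaution is necessary.

Three ideas in the construction have earlier sources: prescribing gradients by a weighted family of affine functions goes back to Afriat [1], moving through new orthogonal directions appears in Hundal's example [11], and the curve in Lemma 3.1 is modelled on self-contracted curves [7].

Section 2 collects two tools. Section 3 contains the construction and the theorems, Section 4 gives examples, and Section 5 states what remains open.

## 2. Preliminaries

From now on $C=H$, $T=I$ and $S=\{x:Ax\in Q\}\ne\emptyset$. We write $v_n=x_n-x_{n-1}$ and $w_n=x_n+b_nv_n$. The function $d(x)=\operatorname{dist}(Ax,Q)$ is convex. It is differentiable where it is positive, and there $\nabla f=d\,\nabla d$. Hence

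$$\langle\nabla f(x),x-x^*\rangle\ge2f(x)\qquad(x\in H,\ x^*\in S).\tag{2.1}$$

The first lemma is of the type proved in [6, 13]. We include a proof in the form that we need.

**Lemma 2.1.** *Let $\theta_n,b_n,\beta_n\in[0,1]$ have bounded variation and limits $\theta,b,\beta$, with $b_n\le\theta_n$ and $\beta>0$. Suppose that $v_{n+1}=\theta_nv_n-\beta_nh_n$, where for some $\alpha,c>0$,*

$$\|h_n\|^2\le\alpha\langle h_n,w_n-x^*\rangle\quad(x^*\in S),\qquad\|h_n\|\ge c\|\nabla f(w_n)\|.$$

*If $\Delta(\alpha\beta)<0$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The hypothesis forces $\theta<1$. Fix $x^*\in S$ and a large $n$. Put $D=1-\theta_n$, $k=\theta_n/D-b_n\ge0$, $g=\beta_nh_n$, and

$$\Psi_n(x,v)=\|x-x^*+\theta_nv/D\|^2+(k/D+\varepsilon)\|v\|^2.$$

Expanding the squares gives

$$\begin{aligned}\Psi_n(x_{n+1},v_{n+1})-\Psi_n(x_n,v_n)={}&-\frac2D\langle g,w_n-x^*\rangle+\frac{1+2k}{D^2}\|g\|^2-\frac{k(1+\theta_n)}{D^2}\|Dv_n+g\|^2\\&+\varepsilon(\|v_{n+1}\|^2-\|v_n\|^2).\end{aligned}$$

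We have $\langle g,w_n-x^*\rangle\ge\|g\|^2/(\alpha\beta_n)$ and $\|v_{n+1}\|^2\le\theta_n\|v_n\|^2+\|g\|^2/D$. Since $\Delta(\alpha\beta)<0$, for small $\varepsilon>0$ and all large $n$ the right side is at most $-\varepsilon'(\|g\|^2+\|v_n\|^2)$, with $\varepsilon'>0$.

The forms $\Psi_n$ are uniformly equivalent to $\|x-x^*\|^2+\|v\|^2$. Bounded variation therefore gives $\Psi_{n+1}\le(1+\epsilon_n)\Psi_n$ with $\sum\epsilon_n<\infty$. Consequently $h_n\to0$, $v_n\to0$, and $\lim\|x_n-x^*\|$ exists. By (2.1), $f(w_n)\to0$, so all weak cluster points of $\{x_n\}$ belong to $S$. Opial's lemma [14] completes the proof. $\square$

**Definition 2.2.** A *constraint* is a function $\varphi(x)=M(\langle e,x\rangle-c)$ with unit *normal* $e$, *offset* $c\ge0$ and *weight* $M>0$. A *run* with parameters $\theta_n,b_n,t_n,\eta_n$ is a sequence satisfying

$$v_{n+1}=\theta_nv_n-t_n\delta_ne_n,\qquad\delta_n=\langle e_n,w_n\rangle-c_n>0,$$

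where $\varphi_n=M_n(\langle e_n,\cdot\rangle-c_n)$ is the constraint *used* at step $n$. A constraint may be used several times. We put

$$J_n=[w_n,\ w_n-\eta_n\delta_ne_n].$$

*Free motion* means $v_{n+1}=\theta_nv_n$.

The weights do not affect a run. They determine which constraint the algorithm sees, through the next lemma.

**Lemma 2.3.** *Let $\{\varphi_j\}$ be a family of constraints with bounded weights on a Hilbert space $H_0$, and let $\zeta\in(0,1)$. Extend the constraints to $H=H_0\oplus\mathbb R$ independently of the last coordinate. There are $A$ and $Q$ with $0\in Q$ such that $f(x)=\frac12\varphi_i(x)^2$ whenever*

$$\varphi_i(x)>0\quad\text{and}\quad\varphi_j(x)\le(1-\zeta)\varphi_i(x)\ \text{ for all }j\ne i.$$

*Proof.* Put $L=2\sup_jM_j^2/\zeta$ and $A(x,s)=(\sqrt L\,x,0)$, and define

$$\mathbf n_j=\Big(M_je_j/\sqrt L,\ \sqrt{1-M_j^2/L}\Big),\qquad Q=\{\xi:\langle\mathbf n_j,\xi\rangle\le M_jc_j\text{ for all }j\}.$$

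The $\mathbf n_j$ are unit vectors with $\langle\mathbf n_i,\mathbf n_j\rangle\ge1-\zeta$, and $\langle\mathbf n_j,Ax\rangle-M_jc_j=\varphi_j(x)$. The projection of $Ax$ onto the $i$th half-space is $Ax-\varphi_i(x)\mathbf n_i$. Under the stated inequalities this point belongs to $Q$, so it equals $P_QAx$. $\square$

## 3. Algorithms and divergence analysis

### 3.1. A divergent run

Fix $l\in(0,1)$ and constants $0\le b\le\theta\le1$ and $0<t\le\eta<1$. We assume the following condition.

**(D)** Either $\theta=1$, or $\theta<1$, $\Delta(t)>0$, and some $r=l^{k/2}$ with integer $k\ge1$ satisfies

$$1-\sigma<r<\frac{1-\eta}{1-\eta+\sigma},\qquad\sigma=\frac t{1-\theta}.\tag{3.1}$$

The interval in (3.1) is nonempty exactly when $\sigma>\eta$. Thus in both cases of (D),

$$\Delta(t)>0,\qquad\theta>0,\qquad t>\eta(1-\theta).\tag{3.2}$$

Lemmas 3.1–3.3 concern runs with the constant parameters $\theta,b,t,\eta$. The first gives a wave whose amplitude grows while its weights decrease. Decreasing weights correspond to increasing step sizes, so the algorithm can follow the wave only for a limited time. The other two lemmas restart the wave with large weights, losing only a fixed factor in amplitude.

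**Lemma 3.1.** *There are $r=l^{k/2}$ with integer $k\ge1$, a number $K\in(1,1/r)$, a translation $U\neq I$ of $L^2(\mathbb R)$, and a compactly supported $x_0$ such that $x_n=K^nU^nx_0$, $n\in\mathbb Z$, is a run with*

$$e_n=U^ne_0,\qquad c_n=K^nc_0>0,\qquad M_n=r^n,\qquad\varphi_j<\varphi_n\text{ on }J_n\quad(j\ne n).$$

*Proof.* For a sequence of this form, define

$$g_n=\theta v_n-v_{n+1},\qquad e_n=\frac{g_n}{\|g_n\|},\qquad\delta_n=\frac{\|g_n\|}t,\qquad c_n=\langle e_n,w_n\rangle-\delta_n.\tag{3.3}$$

By self-similarity, it suffices to obtain $g_0\neq0$, $c_0>0$ and

$$\Phi(m,s):=\langle e_0,w_m-s\delta_me_m\rangle-c_0<r^m(1-s)\delta_m\qquad(m\ne0,\ s\in\{0,\eta\}).\tag{3.4}$$

For large $|m|$ the supports are disjoint and $\Phi=-c_0$, so only finitely many inequalities matter. We also have

$$\Phi(m,s)=\delta_0+\langle e_0,w_m-w_0\rangle-s\delta_m\langle e_0,e_m\rangle.\tag{3.5}$$

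Choose an even $\psi\in C_c^\infty(\mathbb R)$ with support $[-1,1]$, strictly decreasing on $[0,1]$, and with $\|\psi'\|=1$. Put $X(u)=\psi(\cdot-u)$ and $R(u)=\langle X(0),X(u)\rangle$. Then $R'(0)=0$, $R''(0)=-1$, $R=0$ on $[2,\infty)$, and

$$R'(u)=\int_0^1\psi'(y)\,[\psi(y-u)-\psi(y+u)]\,dy<0\qquad(0<u<2).$$

Let $U$ be translation by a small $\varepsilon>0$.

*Case 1: $\theta<1$.* Take $r$ from (D). We verify the conditions for $K=1$ and $x_n=X(\varepsilon n)$. Being finitely many and strict, they persist for $K$ slightly larger than $1$. Taylor's formula gives

$$g_0=-(1-\theta)\varepsilon X'(0)-\tfrac{1+\theta}2\varepsilon^2X''(0)+O(\varepsilon^3),\qquad w_0=X(0)+b\varepsilon X'(0)+O(\varepsilon^2).$$

Hence $\langle g_0,w_0\rangle=\big(\frac{1+\theta}2-b(1-\theta)\big)\varepsilon^2+O(\varepsilon^3)$, and

$$\delta_m=\delta_0=\frac\varepsilon\sigma+O(\varepsilon^2),\qquad c_0=\frac{\Delta(t)}{2t(1-\theta)}\,\varepsilon+O(\varepsilon^2)>0.$$

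Uniformly in $j$, in both the $L^2$ and supremum norms,

$$e_j=-X'(\varepsilon j)+O(\varepsilon),\quad w_j=X(\varepsilon j)+O(\varepsilon),\quad w_{j+1}-w_j=\varepsilon X'(\varepsilon j)+O(\varepsilon^2).$$

For fixed $m$, (3.5) gives $\Phi/\delta_0\to1-s-\sigma m$ as $\varepsilon\to0$. The convex function $m\mapsto r^m(1-s)-(1-s-\sigma m)$ vanishes at $0$ and is positive at $\pm1$ by (3.1). It is therefore positive at every nonzero integer. This proves (3.4) for $|m|<m_0$, for any fixed $m_0$ and small $\varepsilon$.

For $m\le-m_0$ we have $\Phi/\delta_0\le2+2\sigma|m|<r^m(1-\eta)$, provided $m_0$ is large. We also take $m_0>4/\sigma$.

For $m\ge m_0$ we show that $\Phi<0$. Choose $0<u_0<u_1<2$ with $R''\le-\frac34$ on $[0,u_0]$.

* If $\varepsilon m\le u_0$, we use $\langle e_0,w_{j+1}-w_j\rangle=\varepsilon R''(\varepsilon j)+O(\varepsilon^2)$. Then (3.5) gives $\Phi/\delta_0\le2-\sigma m/2<0$.
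* If $u_0\le\varepsilon m\le u_1$, then $\Phi=R'(\varepsilon m)+O(\varepsilon)<0$.
* If $\varepsilon m\ge u_1$, the supports overlap in an interval of length at most $2-u_1+2\varepsilon$. The supremum estimates give $\Phi\le R'(\varepsilon m)+O\big(\varepsilon(2-u_1+2\varepsilon)\big)-c_0$, with a constant independent of $u_1$. This is negative if $u_1$ was chosen close enough to $2$.

*Case 2: $\theta=1$.* For $\Lambda\ge0$ put $Y(u)=\exp(\Lambda u)X(u)$ and $F(u)=-\langle Y''(0),Y(u)\rangle$. When $\Lambda=0$ we have $F(u)=\langle X'(0),X'(u)\rangle$. In that case $F(0)=1$, $F''(0)<0$, and $F(u)<1$ for $u>0$. When $\Lambda>0$,

$$F'(0)=-\langle Y''(0),Y'(0)\rangle=-\Lambda\|Y'(0)\|^2<0.$$

For small $\Lambda>0$, the function $F$ is still concave on a fixed interval $[0,u_0]$ and smaller than $F(0)>0$ on $[u_0,3]$. Hence $F(u)-F(0)\le-cu$ on $[0,3]$ for some $c>0$.

Take $x_n=Y(\varepsilon n)$, so that $K=\exp(\Lambda\varepsilon)$. Then $g_0=-\varepsilon^2Y''(0)+O(\varepsilon^3)$ and $c_0\to F(0)/\|Y''(0)\|>0$ as $\varepsilon\to0$. For $0<\varepsilon m\le3$ we have $\delta_m=O(\varepsilon^2)$, and (3.5) gives

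$$\Phi\le-c\,\varepsilon m/\|Y''(0)\|+O(\varepsilon^2m)<0.$$

For $\varepsilon m>3$ the supports are disjoint. Now fix $\varepsilon$ and choose $r=l^{k/2}<1/K$ so small that the finitely many remaining inequalities, with $m<0$, hold. $\square$

**Lemma 3.2.** *Consider the scalar recursion $v_{n+1}=\theta v_n-tw_n$ with $w_1>0$. There is a first $n$ with $w_n\le0$, and then $v_n<0$. In free motion, $w_{n+1}-w_n$ has the sign of $v_n$.*

*Proof.* Put $D=1-\theta$ and $k=\theta-bD\ge\theta^2$. The transition matrix has determinant $\theta-tb>0$, and the discriminant of its characteristic polynomial is $(D-t(1+b))^2-4tk$.

If $D\ge t(1+b)$, then $\Delta(t)>0$ gives $4tk>4D^2-2tD\ge2D^2$. If $D<t(1+b)$, then $0<t(1+b)-D\le t(b+\theta)\le2t\theta$, and $4t^2\theta^2<4tk$. In both cases the eigenvalues are nonreal, so $w_n$ cannot remain positive.

The sign of $v_n$ at the first exit follows from

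$$w_n=(1-bt/\theta)\,w_{n-1}+(k/\theta)\,v_n,$$

where both coefficients are positive. In free motion, $w_{n+1}-w_n=kv_n$. $\square$

**Lemma 3.3.** *There are arbitrarily small $\omega>0$ for which the following holds with some constant $B\ge1$. For all large $N$ there are a Euclidean space $E$, orthonormal vectors $p,q\in E$, and a run of $N$ steps starting from $w_1=\omega p$, $v_1=p$. Its weights belong to $\{1,r^{-1},r^{-2},\dots\}$, and its gain $G=\langle q,v_{N+1}\rangle$ is at least $K^N/B$. Moreover:*

(a) *every constraint is nonpositive on the half-line $\mathbb R_-p$;*

(b) *on $J_n$, the constraint used at step $n$ exceeds $G/B$ and exceeds every other constraint;*

(c) *$\langle q,w_{N+1}\rangle-\omega G>\langle q,\xi\rangle$ for all $\xi\in J_1\cup\dots\cup J_N$;*

(d) *every constraint of weight greater than $B$ has normal orthogonal to $q$, and is negative at all points $w_n$, $n>N$, of the free continuation;*

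(e) *$\|x_{N+1}\|+\|v_{N+1}\|\le BG$ and $\sum_{n\le N}\delta_n|\langle e_n,p\rangle|\le B$.*

*Proof.* Mark the objects of Lemma 3.1 by hats. We work in $\mathbb R^2\oplus L^2(\mathbb R)\oplus\mathbb Rq$. Let $p',p''$ be an orthonormal basis of $\mathbb R^2$ and put $p=(p'+p'')/\sqrt2$. The space $E$ will be the span of $p$, $q$ and all the normals.

Put $\rho_0=0$ and $\rho_j=1+\theta+\dots+\theta^{j-1}+b\theta^{j-1}$. These numbers increase strictly to $1/(1-\theta)\in(\eta/t,\infty]$. Fix $m$ with $\rho_m>\eta/t$, and require

$$\omega\theta^{m-1}<\rho_m-\max\{\rho_{m-1},\eta/t\}.\tag{3.6}$$

*Stage 1.* First use the normal $p'$, with offset $0$, as long as $\langle p',w_n\rangle>0$. Meanwhile $\langle p'',w_n\rangle$ stays positive. Then use $p''$ in the same way. By Lemma 3.2 this takes a finite number $N_0$ of steps.

The transition matrices are invertible. For given durations, each of the two exit values is therefore a nonzero linear function of $(\omega,1)$. Excluding countably many $\omega$, we make both exit values strictly negative. In subsequent free motion they only decrease.

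Let $W=\operatorname{span}\{\hat x_1,\hat v_1\}$. Keep the durations, but replace the normals by the normalizations of $p'+s'$ and $p''+s''$, with small $s',s''\in W$. The $W$-component of $(x_{N_0+1},v_{N_0+1})$ is a smooth function of $(s',s'')$ that vanishes at $0$. Its derivative there is

$$(s',s'')\mapsto-(\alpha's'+\alpha''s'',\ \kappa's'+\kappa''s'').$$

Here $\alpha'=\sum t\delta_n(1+\dots+\theta^{N_0-n})$ and $\kappa'=\sum t\delta_n\theta^{N_0-n}$, summed over the steps using $p'$. The numbers $\alpha'',\kappa''$ are the corresponding sums for $p''$. Since $(1+\dots+\theta^j)/\theta^j$ increases strictly with $j$, we have $\alpha'/\kappa'>\alpha''/\kappa''$, so the derivative is invertible.

By the inverse function theorem, for every small $\chi>0$ there are $s',s''=O(\chi)$ for which this component is exactly $\chi(\hat x_1,\hat v_1)$.

*Stage 2.* For $n=1,\dots,N_1:=N-N_0$, use at step $N_0+n$ the constraint

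$$r^{n-N_1}(\langle\hat e_n,\cdot\rangle-\chi\hat c_n).$$

The $L^2$-component then follows $\chi\hat x_n$.

We modify one step. At $n=N_1+1-m$, replace $\chi\hat g_n$ by $\chi(\hat g_n-\vartheta K^nq)$. Define the new normal and offset by (3.3), and keep the weight. The $L^2$-components of the run and of its segments do not change. Only a bounded number of the inequalities in Lemma 3.1 are affected, the others following from positivity of the offset. By self-similarity they persist for a small $\vartheta>0$ independent of $N_1$.

Write $I_0=\chi\vartheta K^{N_1+1-m}$. On the modified segment, the $q$-coordinate is at most $I_0\eta/t$. The $q$-coordinate of $w$ is $I_0\rho_j$ after $j$ further steps, and $G=I_0\theta^{m-1}$. Thus (3.6) gives (c).

*Verification.* After its last use, each constraint of Stage 1 has a planar term bounded above by a negative constant independent of small $\chi$. Its $W$-term is $O(\chi^2)$ on all later segments and in the free continuation, uniformly for large $N_1$, because the wave eventually leaves the supports of the functions in $W$. Fix $\chi$ so small that both constraints stay negative after their last use.

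Since $rK<1$, the constraint used in any step of Stage 2 is at least $(1-\eta)\chi\hat\delta_0K^{N_1}$ on its segment. This is a fixed multiple of $G$. Give the second constraint of Stage 1 a sufficiently large weight, and the first a still larger one. These two weights may depend on $N$. Then (b) holds.

The constraints of Stage 1 have offset $0$ and normals with positive $p$-component. Those of Stage 2 have positive offsets and normals orthogonal to $p$. This gives (a) and the second bound in (e). The first bound in (e) holds because the planar motion grows at most linearly, while $G$ is a fixed multiple of $K^N$.

Finally, if $N_1-n$ is large, then $\hat e_n$ is orthogonal to $\hat x_{N_1+1}$ and $\hat v_{N_1+1}$. Its constraint is therefore negative throughout the free continuation. The remaining constraints of Stage 2 have bounded weights. This proves (d). $\square$

We now join infinitely many copies of this run and allow the parameters to vary.

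**Proposition 3.4.** *Let $\gamma>0$ and $l,\eta\in(0,1)$. Let $\theta_n,b_n,\beta_n\in[0,1]$ converge to $\theta,b,\beta$, with $b\le\theta$ and $\beta>0$. Let $\tau(s)=s(1-s)$ or $\tau(s)=s$, and suppose that (D) holds with $t=\beta\tau(\eta)$. Then in $H=\ell^2$ there are $A$, $Q$ with $0\in Q$, and an infinite run with $x_0=x_1$, $\eta_n\in(0,\eta]$ and $t_n=\beta_n\tau(\eta_n)$, such that:*

(i) *$f=\frac12\varphi_n^2$ in a neighbourhood of $J_n$;*

(ii) *$\lambda_n:=\eta_n/M_n^2$ belongs to $\{\gamma,\gamma l,\dots\}$, and either $\lambda_n=\gamma$ or $\eta_n=\eta$;*

(iii) *$\min_{J_n}f\ge c\varrho^n$ for some $c>0$ and $\varrho>1$.*

*Proof. Step 1: constants and space.* Define $s_1=0$ and $s_{n+1}=\theta_ns_n+\beta_n$. By (3.2), $s_n\to s_\infty=\beta/(1-\theta)\in(1,\infty]$, and $s_{n+1}/s_n\to1$. Apply Lemma 3.3 with $\omega<1-1/s_\infty$, and fix $N$ with $G\ge144B^3N$. Then

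$$36B^2MN\,i\,(2/G)^i\le\tfrac12\tag{3.7}$$

for all $i\ge1$ when $M\le B$. Choose $i_0$ so that (3.7) holds for every weight $M$ of that run when $i>i_0$.

Let $H_0$ be the orthogonal sum of a line $\mathbb Rp_0$, with $\|p_0\|=1$, and copies $E_k'$, $k\ge1$, of $E\cap q^\perp$. Let $p_k\in E_k'$ be the copy of $p$. Identify $E_k=E_k'\oplus\mathbb Rp_{k+1}$ with $E$, sending $p_{k+1}$ to $q$.

*Step 2: the initial steps.* Start at $x_0=x_1=p_0$. For $n<n_1$ use

$$\varphi^0=\sqrt{\eta_0/\gamma}\,\big\langle(p_0-p_1)/\sqrt2,\ \cdot\,\big\rangle$$

with a small $\eta_n=\eta_0$. Put $W_n=s_1+\dots+s_n+b_ns_n$. For fixed $n_1$, up to errors $O(\eta_0^2)$, the $p_1$-coordinates of $v_n$, of $w_n$ and of the other endpoint of $J_n$ are

$$\eta_0s_n/2,\qquad\eta_0W_n/2,\qquad\eta_0(W_n+1)/2.$$

Since $(W_n-W_{n-1})/s_n\to1$ and $\omega<1-1/s_\infty$, for every large $n_1$ and then small $\eta_0$ the following holds with $k=1$:

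$$V_k:=\langle p_k,v_{n_k}\rangle>0,\qquad o_k:=\langle p_k,w_{n_k}\rangle-\omega V_k>\langle p_k,\xi\rangle\quad(\xi\in J_n,\ n<n_k).\tag{3.8}$$

*Step 3: the blocks.* Put $n_{k+1}=n_k+N$ and $\eta_n=\eta$ for $n\ge n_1$. Given (3.8), introduce the local coordinates

$$\pi_k(x)=(P_{E_k}x-o_kp_k)/V_k\in E.$$

In block $k$, consisting of steps $n_k,\dots,n_{k+1}-1$, use the constraints $V_k\,\varphi\circ\pi_k$, with $\varphi$ taken from Lemma 3.3 in the same order. The weights are unchanged.

In local coordinates the block starts exactly from $w=\omega p$, $v=p$. After the block, its $E_k'$-component moves freely. The block, and the next $i_0N$ steps of that free motion, depend continuously on a fixed number of parameters, all close to their limits.

Thus, if $n_1$ is large, the following hold for every $k$. All $\delta_n$ are positive, and $G/2\le V_{k+1}/V_k\le2G$. Property (c) gives (3.8) for $k+1$. The bounds in (e) hold with $2B$ in place of $B$, and (d) holds for $i_0N$ steps. By (b), on each segment of block $k$,

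$$\varphi_n\ge V_kG/(2B),\tag{3.9}$$

and every other constraint of that block is at most $(1-2\zeta)\varphi_n$, for a fixed $\zeta\in(0,\frac14]$.

*Step 4: comparison between blocks.* By (3.8), $\pi_j$ maps the origin and all segments preceding block $j$ into $\mathbb R_-p$. By (a), the constraints of block $j$ are nonpositive there. In particular their offsets are nonnegative.

Now let $\xi\in J_n$ belong to block $k$, and consider an earlier block $j=k-i$. After block $j$, only block $j+1$ acts on the $E_j$-component, and only through $p_{j+1}$. By (e), in the units of block $j$ the total added velocity is at most $4BG$. So is the displacement of this component along any later segment. Free motion does not increase speed, so its speed stays at most $6BG$. Hence

$$\|\pi_j(\xi)\|\le18BG\,iN.$$

Since $V_j\le(2/G)^iV_k$, (3.9) shows that a constraint of block $j$ with weight $M$ is at most $36B^2MNi(2/G)^i\varphi_n(\xi)$ at $\xi$. By (3.7), this is at most $\frac12\varphi_n(\xi)$ if $M\le B$ or $i>i_0$. In the remaining case the constraint is negative by (d).

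*Step 5: the problem.* On the segments of block $k$ we have $\varphi^0=O(k)$, while $V_k\ge2^{k-1}V_1$. Multiply all the block weights by $\sqrt{\eta/(\gamma l^{m_1})}$, with an integer $m_1$ so large that $\varphi^0\le\frac12\varphi_n$ on every block segment. This does not change the run, and it gives (ii), because $r^2$ is a power of $l$.

On every $J_n$, each constraint other than $\varphi_n$ is now at most $(1-2\zeta)\varphi_n$. The weights take finitely many values, so the bound $(1-\zeta)\varphi_n$ holds in a neighbourhood of $J_n$. Lemma 2.3 gives (i) in $H_0\oplus\mathbb R\cong\ell^2$, and (3.9) gives (iii). $\square$

### 3.2. The two-step inertial algorithm

Consider (1.1)–(1.2) with $C=H$, $T=I$, $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,\frac13)$. We use the notation (1.3) and the following condition, which is implied by (C1)–(C2) of [18].

**(C)** The sequences $a_n,b_n,\beta_n\in[0,1]$ are monotone, $b_n\le a_n$, and their limits $a,b,\beta$ satisfy $\beta>0$.

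With $\theta_n=(1-\beta_n)a_n+\beta_nb_n\ge b_n$, the iteration becomes

$$v_{n+1}=\theta_nv_n-\beta_nh_n,\qquad h_n=\lambda_n\nabla f(y_n).$$

Since $z_n-y_n=\lambda_n(\nabla f(w_n)-\nabla f(y_n))$, every accepted trial satisfies

$$\|\nabla f(y_n)-\nabla f(w_n)\|\le\nu\|\nabla f(w_n)\|.\tag{3.10}$$

**Theorem 3.5.** *Assume (C), and suppose that (D) holds with $\eta=\nu$ and $t=\beta\nu(1-\nu)$. Then there are a problem in $\ell^2$ with $0\in S$ and a starting point $x_0=x_1$ such that*

$$\min\{f(w_n),f(y_n),f(z_n)\}\ge c\varrho^n\qquad(n\ge1)$$

*for some $c>0$ and $\varrho>1$. In particular, $\{x_n\}$ is unbounded.*

*Proof.* Apply Proposition 3.4 with $\tau(s)=s(1-s)$. We show by induction that the algorithm follows the run. At $w_n$, the trial step $\eta_n/M_n^2$ gives

$$y_n=w_n-\eta_n\delta_ne_n,\qquad z_n=w_n-\eta_n(1-\eta_n)\delta_ne_n.$$

Both points belong to $J_n$. The test (1.2) reduces to $\eta_n^2\le\mu(\eta_n^2+\eta_n)$, which holds because $\eta_n\le\nu$.

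If there are earlier, larger trials, then $\eta_n=\nu$ by (ii). By convexity, the function

$$s\mapsto\langle\nabla f(w_n-s\delta_ne_n),e_n\rangle$$

is nonincreasing. By (i), it equals $(1-s)\|\nabla f(w_n)\|$ on an interval extending beyond $\nu$. It is therefore smaller than $(1-\nu)\|\nabla f(w_n)\|$ for every $s>\nu$. All larger trials violate (3.10) and are rejected.

Thus $h_n=\tau(\eta_n)\delta_ne_n$, as required, and (iii) gives the estimate. Since $f(w_n)\le\frac L2\|w_n\|^2$, the iterates are unbounded. $\square$

The next theorem shows how much inertia is safe.

**Theorem 3.6.** *Assume (C), and put*

$$\alpha=\begin{cases}\nu(1-\nu),&\mu\le\frac14,\\[2pt]\big(\sqrt2-\sqrt{1-\nu^2}\big)^2,&\frac14<\mu<\frac13.\end{cases}$$

*If $\Delta(\alpha\beta)<0$, then $\{x_n\}$ converges weakly to a point of $S$ for every consistent problem with $C=H$ and $T=I$.*

*Proof.* Drop the index and write $g=w-y=\lambda\nabla f(w)$. If $g=0$, then $h=0$. Otherwise define $s$ by $\langle h,g\rangle=(1-s)\|g\|^2$. By (3.10),

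$$s\le\nu,\qquad\|h\|^2\le(1+\nu^2-2s)\|g\|^2.$$

In particular $d(w),d(y)>0$. Convexity of $d$ gives $\langle\nabla d(y),g\rangle\le d(w)-d(y)\le\langle\nabla d(w),g\rangle$, that is,

$$(1-s)\|g\|^2\le\lambda d(y)\big(d(w)-d(y)\big),\qquad\lambda d(w)\big(d(w)-d(y)\big)\le\|g\|^2.$$

It follows that $1-s\le d(y)/d(w)<1$, and then that $\lambda d(y)^2\ge(1-s)^2\|g\|^2/s$. By (2.1), for $x^*\in S$,

$$\langle h,w-x^*\rangle\ge\langle h,g\rangle+\lambda d(y)^2\ge\frac{1-s}s\|g\|^2.$$

Consequently

$$\frac{\|h\|^2}{\langle h,w-x^*\rangle}\le2s-\frac{(1-\nu^2)s}{1-s}.$$

If $\mu\le\frac14$, then $\nu\le\frac13$. The right side then increases on $[0,\nu]$ and equals $\nu(1-\nu)$ at $s=\nu$. In any case its maximum over $s<1$ is $(\sqrt2-\sqrt{1-\nu^2})^2$. Hence $\|h\|^2\le\alpha\langle h,w-x^*\rangle$.

Every trial with $\lambda L\le\mu$ is accepted, so $\inf\lambda_n>0$. Also $\|h_n\|\ge(1-\nu)\lambda_n\|\nabla f(w_n)\|$. Lemma 2.1 now applies. $\square$

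**Corollary 3.7.** *Assume (C), let $C=H$ and $T=I$, and put $t=\beta\nu(1-\nu)$.*

(i) *If $1-\theta\le t$, the conclusion of Theorem 3.5 holds for all $\gamma$ and $l$.*

(ii) *Let $\mu\le\frac14$ and $\beta\ge\mu/(1-2\mu)$. If $\Delta(t)<0$, weak convergence holds for all $\gamma$, all $l$ and all consistent problems. If $\Delta(t)>0$, the conclusion of Theorem 3.5 holds for all $\gamma$ and all $l$ sufficiently close to $1$.*

*Proof.* Condition (D) holds when $\theta=1$, so let $\theta<1$.

(i) Here $\sigma\ge1$, so (3.1) holds for every small $r>0$. Since $t\le\frac14$, we have $\theta\ge\frac34$. Thus $\sigma(1+\theta-2b(1-\theta))\ge\frac54>2(1-\theta)$, which is $\Delta(t)>0$.

(ii) The first assertion is Theorem 3.6. If $\Delta(t)>0$, then $t>(1-\theta)^2$. The assumption on $\beta$ means $t\ge\nu^2$, so $\sigma^2>t\ge\nu^2$. The interval in (3.1) is therefore nonempty, and it contains a power of $\sqrt l$ whenever $l$ is close enough to $1$. $\square$

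### 3.3. The inertial CQ algorithm

The divergence does not depend on the extragradient step or on the particular test (1.2). Consider

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-\lambda_n\nabla f(w_n),\tag{3.11}$$

where $\lambda_n$ is the first of $\gamma,\gamma l,\dots$ satisfying

$$f(w_n-\lambda_n\nabla f(w_n))\le f(w_n)-\tfrac{\lambda_n}2\|\nabla f(w_n)\|^2.\tag{3.12}$$

This is the test of [3], with the search restarted at $\gamma$ in each iteration.

**Theorem 3.8.** *Let $\gamma>0$ and $l\in(0,1)$, and let $\theta_n\in[0,1]$ be monotone with limit $\theta$. If $\theta<\frac13$, then (3.11)–(3.12) converges weakly to a solution of every consistent problem $Ax\in Q$. If $\theta>\frac13$, there are a consistent problem in $\ell^2$ and a starting point $x_0=x_1$ for which $f(w_n)$ grows at least geometrically.*

*Proof.* Here $b_n=\theta_n$, $\beta_n=1$ and $\Delta(1)=3\theta-1$. By (3.12) and (2.1),

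$$\lambda_n\|\nabla f(w_n)\|^2\le2f(w_n)\le\langle\nabla f(w_n),w_n-x^*\rangle.$$

Every trial with $\lambda L\le1$ is accepted. For $\theta<\frac13$, Lemma 2.1 therefore applies with $\alpha=1$.

For $\theta>\frac13$, choose $t=\eta\in(l,1)$ so close to $1$ that $\Delta(t)>0$ and $t\ge1-\theta$. Then (D) holds. Apply Proposition 3.4 with $\tau(s)=s$. The step $\eta_n/M_n^2$ is accepted, because (3.12) reduces to $(1-\eta_n)^2\le1-\eta_n$. Any earlier trial $\lambda$ satisfies $\lambda M_n^2\ge\eta/l>1$. For such a trial the right side of (3.12) is $(1-\lambda M_n^2)f(w_n)<0$, so it is rejected. The algorithm therefore follows the divergent run. $\square$

## 4. Examples

**Example 4.1 (a threshold).** In (1.1), take $C=H$, $T=I$, $\mu=\frac14$, $\beta_n=\frac12$ and $a_n=b_n\uparrow\theta$. Then $t=\frac19$, and $\Delta(t)$ changes sign at

$$\theta_*=\frac{35-\sqrt{137}}{32}\approx0.728.$$

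Below $\theta_*$ the algorithm converges weakly on every consistent problem. Above $\theta_*$ it diverges on some consistent problem for all $l$ near $1$, and for $\theta\ge\frac89$ it does so for every $l$.

**Example 4.2 (the search causes the failure).** Take $a_n=b_n=\frac{n-1}{n+2}$ and $\beta_n=\beta\in(0,1]$. Corollary 3.7(i) gives a problem on which (1.1) diverges. Run the algorithm on that same problem with $\gamma$ reduced so that $\gamma L\le\min\{\mu,\beta/4\}$. Then $\lambda_n=\gamma$ for all $n$, and

$$\|x_{n+1}-y_n\|\le\|w_n-y_n\|\le2\|h_n\|.$$

Convexity and the descent lemma at $y_n$ now give, for every $x$,

$$2\beta\gamma\big(f(x_{n+1})-f(x)\big)\le\|w_n-x\|^2-\|x_{n+1}-x\|^2.$$

Following [3], put $k_n=(n+1)/2$ and take $x=(1-1/k_{n+1})x_n+x^*/k_{n+1}$. It follows that

$$2\beta\gamma k_n^2f(x_n)+\|x_{n-1}+k_nv_n-x^*\|^2$$

is nonincreasing, so $f(x_n)=O(1/n^2)$. Thus the same inertial parameters accelerate the method when no backtracking occurs. This choice of $\gamma$, however, uses the bound on $\|A\|$ that the search was meant to avoid.

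## 5. Conclusion

The restriction on the inertia in the weak convergence theorem of Wu, Li and Xu cannot be removed, even for the problem $Ax\in Q$ alone. Restarting the search lets the step sizes rise and fall, and this suffices to make the residual grow geometrically on a fixed problem. For this class we determined the threshold for their algorithm, uniformly in $l$, when $\mu\le\frac14$ and $\beta\ge\mu/(1-2\mu)$. For the inertial CQ algorithm (3.11)–(3.12) the threshold is $1/3$ for every $l$.

We have not treated equality at these thresholds. We have also not determined the exact threshold for (1.1) for a prescribed $l$, for $\mu>\frac14$, for smaller $\beta$, or for general $C$. Our divergent problems are infinite-dimensional, and we leave open whether the same thresholds hold in finite dimensions.
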